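# Convexity from radial pairs of subgradients on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the monotonicity test for convexity on a finite dimensional Hadamard manifold is needed only for *radial pairs*: subgradients whose difference, after transport by geodesic reflection, is tangent to the geodesic joining their base points. This holds for proximal subgradients of lower semicontinuous functions and for every convexity modulus. We also prove that a locally Lipschitz function with a local minimum is strictly convex if and only if its generalized gradient is locally injective with respect to this transport. On symmetric spaces the transport is parallel translation. In general, for locally Lipschitz functions, parallel translation gives sufficient conditions if an error $d(x,y)^\beta$ with $\beta<3$ is allowed. A five dimensional example excludes $\beta=3$.

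**M.S.C. 2010:** 49J52, 58C20, 90C25.

**Key words:** Geodesic convexity; monotonicity; generalized gradient; mean value theorem; geodesic reflection; Hadamard manifolds.

## 1 Introduction

A lower semicontinuous function on $\mathbb R^n$, or on a reflexive Banach space, is convex exactly when its Clarke subdifferential is monotone, see [13, 7]. In $\mathbb R^n$ much less than monotonicity can suffice. Ball [2] proved that a $C^1$ function is strictly convex if its gradient is locally injective and it has a local supporting hyperplane at one point. Related criteria use the uniqueness of proximal points, see [14]. Arguments of this kind perturb the function by affine functions, whose natural substitutes on a curved Hadamard manifold are no longer affine, see [11].

On Hadamard manifolds, Barani [3, Theorems 4.2 and 4.3] proved that a locally Lipschitz function is convex ($\lambda=0$), or strongly convex with constant $\lambda/2>0$, if and only if

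$$\langle P\zeta-\eta,\exp_y^{-1}x\rangle\ge\lambda\,d(x,y)^2\tag{1.1}$$

for all $x,y$ and all Clarke subgradients $\zeta$ at $x$ and $\eta$ at $y$. Here $P$ is parallel translation from $x$ to $y$. Hosseini [9] extended the characterization of convexity to lower semicontinuous functions, and Ferreira [8] gave a characterization by Dini derivatives.

We remove most of the hypothesis (1.1). Let $T$ be the transport induced by the geodesic reflection in the midpoint of $x$ and $y$, and consider the equation

$$T\zeta-\eta=\mu\exp_y^{-1}x,\qquad x\ne y.\tag{1.2}$$

For a solution, the left side of (1.1) equals $\mu\,d(x,y)^2$. We prove the following on every finite dimensional Hadamard manifold and for every $\lambda\in\mathbb R$.

- A proper lower semicontinuous function is $\lambda$-convex if and only if no two proximal subgradients solve (1.2) with $\mu<\lambda$ (Theorem 4.3).
- Suppose a locally Lipschitz function satisfies the midpoint $\lambda$-convexity inequality on all short segments centered at one point. Then it is strictly $\lambda$-convex if and only if, locally, no two Clarke subgradients solve (1.2) for the single value $\mu=\lambda$ (Theorem 4.4). This extends Ball's theorem to manifolds and to nonsmooth functions.

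On symmetric spaces, such as hyperbolic spaces and the manifold of positive definite matrices, $T=P$. In general $T-P$ is locally of order $d(x,y)^3$, which gives tests for locally Lipschitz functions in terms of $P$ alone (Corollary 4.6). The exponent $3$ is sharp, and both theorems can fail if $T$ is replaced by $P$ (Theorem 4.7).

Section 2 introduces the transport $T$. Section 3 contains a two point mean value theorem and a lemma on isolated minima. The convexity criteria and the example are in Section 4.

## 2 Preliminary

Throughout, $M$ is a smooth $n$ dimensional Hadamard manifold with distance $d$. Each $\exp_p$ is a diffeomorphism. The function $d(\cdot,p)^2$ is smooth, its gradient at $y$ is $-2\exp_y^{-1}p$, and its Hessian is at least twice the metric. The midpoint $m(x,y)$ depends smoothly on $(x,y)$. The geodesic reflection in $m$ is the diffeomorphism

$$s_m(y):=\exp_m(-\exp_m^{-1}y).$$

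**Definition 2.1.** For $x,y\in M$ and $m=m(x,y)$, define

$$T:=-(ds_m)_y^*:T_xM\to T_yM,$$

where $*$ denotes the adjoint. Parallel translation from $x$ to $y$ along the geodesic is denoted by $P$.

Transport by reflections underlies the "pole ladder" scheme of computational geometry, and the next lemma is essentially known, see [12].

**Lemma 2.2.** *(i) For every $\zeta\in T_xM$, the vector $(T-P)\zeta$ is orthogonal to $\exp_y^{-1}x$.*

*(ii) For every compact $K\subseteq M$ there is $C_K$ with $\|T-P\|\le C_K\,d(x,y)^3$ for all $x,y\in K$.*

*(iii) If $M$ is a symmetric space, then $T=P$.*

*Proof.* Let $c:[-r,r]\to M$ be the unit speed geodesic from $y$ to $x\neq y$. Use a parallel orthonormal frame along $c$, so that $P=I$ and $e:=c'$ is constant. Put $\mathcal R(\tau):=R(\cdot,c'(\tau))c'(\tau)$, and let

$$J''+\mathcal RJ=0,\qquad J(0)=0,\qquad J'(0)=I.$$

Then $J(\tau)v$ is the variation field of the geodesics $\exp_m(\tau(e+\varepsilon v))$, and $s_m$ replaces $\tau$ by $-\tau$ on each of them. Hence $(ds_m)_yJ(-r)=J(r)$, that is,

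$$T^*=-J(r)J(-r)^{-1}.$$

Since $J(\tau)e=\tau e$, we have $T^*e=e$, which is (i). The expansion $J(\tau)=\tau(I-\tau^2\mathcal R(0)/6+O(|\tau|^3))$ is locally uniform. It gives (ii) for small $r$, and compactness gives the rest. On a symmetric space $\mathcal R$ is constant, so $J$ is odd and (iii) follows. $\square$

For $x\ne y$, $\zeta\in T_xM$ and $\eta\in T_yM$, we use the orthogonal decomposition

$$P\zeta-\eta=q(\zeta,\eta)\exp_y^{-1}x+(P\zeta-\eta)^\perp.$$

Thus (1.1) reads $q(\zeta,\eta)\ge\lambda$.

**Definition 2.3.** We call $(\zeta,\eta)$ a *$\mu$-pair* if (1.2) holds, and a *radial pair* if it is a $\mu$-pair for some $\mu\in\mathbb R$. A $\mu$-pair of a set valued vector field $X$ is one with $\zeta\in X(x)$ and $\eta\in X(y)$.

By Lemma 2.2 (i), every $\mu$-pair satisfies

$$q(\zeta,\eta)=\mu,\qquad (P\zeta-\eta)^\perp=(P-T)\zeta.\tag{2.1}$$

## 3 Generalized gradient and a mean value theorem

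A function $f:M\to(-\infty,+\infty]$ is proper if $\operatorname{dom}f:=\{f<+\infty\}$ is nonempty.

**Definition 3.1.** (See [1].) The proximal subdifferential $\partial_Pf(x)$ at $x\in\operatorname{dom}f$ consists of the vectors $\operatorname{grad}\varphi(x)$, where $\varphi$ is $C^2$ near $x$ and $f-\varphi$ has a local minimum at $x$. It is empty outside $\operatorname{dom}f$.

If $f$ is locally Lipschitz, its generalized gradient $\partial_cf(x)$ is the convex hull of the limits of $\operatorname{grad}f(x_k)$ along points of differentiability $x_k\to x$. We use the following facts from [6, Chapter 2], read in charts.

- The mapping $\partial_cf$ is locally bounded, with closed graph and nonempty compact convex values.
- It contains $\partial_Pf$. In particular, it contains $0$ at a local minimum.
- We have $\partial_c(f+g)\subseteq\partial_cf+\partial_cg$, and $\partial_c(f\circ\Phi)(y)=(d\Phi)_y^*\,\partial_cf(\Phi(y))$ for a diffeomorphism $\Phi$.
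- Along a $C^1$ curve $c$, we have $(f\circ c)'\in\langle\partial_cf(c),c'\rangle$ almost everywhere.

Radial pairs arise when the midpoint of two points is penalized.

**Lemma 3.2.** *Let $x\ne y$ belong to $\operatorname{dom}f$, and put $r=d(x,y)$. Let*

$$\Theta(x',y'):=\psi(d(x',y'))+\chi(m(x',y')),$$

*where $\psi$ is $C^2$ near $r$ and $\chi$ is $C^2$ on $M$. If $(x,y)$ is a local minimizer of $f(x')+f(y')+\Theta(x',y')$, then $\partial_Pf$ has a $\mu$-pair at $(x,y)$ with $\mu=-2\psi'(r)/r$.*

*Proof.* Fixing one variable at a time gives

$$\zeta:=-\operatorname{grad}_x\Theta\in\partial_Pf(x),\qquad \eta:=-\operatorname{grad}_y\Theta\in\partial_Pf(y).$$

With $m=m(x,y)$ fixed, we have $\Theta(s_m(z),z)=\psi(2d(z,m))+\chi(m)$ for $z$ near $y$. The gradient of the left side at $z=y$ is $T\zeta-\eta$. That of the right side is $-2\psi'(r)r^{-1}\exp_y^{-1}x$. $\square$

**Theorem 3.3.** (Two point mean value theorem) *Let $f$ be proper and lower semicontinuous, and let $\lambda\in\mathbb R$. Let $x_0,y_0\in\operatorname{dom}f$ have distance $\ell>0$ and midpoint $m_0$, and suppose that*

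$$f(x_0)+f(y_0)-\tfrac\lambda4\ell^2<2f(m_0).\tag{3.1}$$

*(i) For every $\delta>0$, the mapping $\partial_Pf$ has a $\mu$-pair with $\mu<\lambda$ at points $x,y$ such that $d(x,y)<\ell+\delta$ and $d(m(x,y),m_0)<\delta$.*

*(ii) If $\lambda=0$ and the sublevel sets of $f$ are bounded, then $\partial_Pf$ has a $0$-pair.*

*Proof.* (i) Put

$$\psi(r):=-\frac\lambda4r^2+\frac{\varepsilon r}{\ell+\delta-r}\quad(0\le r<\ell+\delta),\qquad\psi(\ell+\delta):=+\infty,$$

with $\varepsilon>0$ so small that $b:=f(x_0)+f(y_0)+\psi(\ell)<2f(m_0)$. By lower semicontinuity, there is $\delta'\in(0,\delta)$ with $2f>b$ on $\bar B(m_0,\delta')$. Consider

$$F(x,y):=f(x)+f(y)+\psi(d(x,y))+N\,d(m(x,y),m_0)^2,\qquad N>0,$$

on the compact set

$$Q:=\{(x,y):d(x,y)\le\ell+\delta,\ d(m(x,y),m_0)\le\delta'\}.$$

The function $F$ is lower semicontinuous, so it has a minimizer $(x,y)$, and $F(x,y)\le F(x_0,y_0)=b$. In particular $d(x,y)<\ell+\delta$. The first three terms of $F$ are bounded below on $Q$, so $d(m(x,y),m_0)<\delta'$ when $N$ is large. Moreover $x\neq y$, because $F(z,z)\ge2f(z)>b$ for $(z,z)\in Q$. Hence Lemma 3.2 applies, and $\psi'(r)>-\lambda r/2$ gives $\mu<\lambda$.

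(ii) Repeat the argument with $\psi=0$ and without the restriction on $d(x,y)$. Since $f$ has compact sublevel sets, it is bounded below and $\{F\le b\}\cap Q$ is compact. A minimizer therefore exists, and Lemma 3.2 gives $\mu=0$. $\square$

Next we bound from below the size of the well around an isolated minimum. The lemma is a form of the potential well theorem of Ioffe and Schwartzman [10], and we prove it with a pseudo-gradient field as in [5]. We write $B_R$ for the open ball of radius $R$ about $0$ in $\mathbb R^n$.

**Lemma 3.4.** *Let $R,L,c>0$, and let $G:B_R\to\mathbb R$ be $L$-Lipschitz with a local minimum $G(0)=0$. Suppose that $0\notin\partial_cG(a)$ for $a\ne0$, and that $|\xi|\ge c$ whenever $\xi\in\partial_cG(a)$ and $|a|\ge R/2$. Then*

$$G(a)>0\quad\text{for}\quad0<|a|<\rho:=\min\{R/2,\ cR/(8L)\}.$$

*Proof.* For $a\ne0$, let $\xi_a$ be the element of least norm in $\partial_cG(a)$, and put $v_a:=-\xi_a/|\xi_a|$. By convexity and upper semicontinuity of $\partial_cG$, we have $\langle\xi,v_a\rangle\le-|\xi_a|/2$ for all subgradients $\xi$ at points of a neighborhood of $a$. If $|a|<R/2$, choose this neighborhood inside $B_{R/2}$.

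A partition of unity now gives a smooth field $V$ on $B_R\setminus\{0\}$ with $|V|\le1$. Along its trajectories, $G$ decreases at a rate that is bounded away from zero on compact subsets of $B_R\setminus\{0\}$. The rate is at least $c/2$ where $|a|\ge R/2$.

Choose $r<R/2$ with $G\ge0$ on $B_{2r}$. A zero of $G$ in $B_{2r}\setminus\{0\}$ would be a critical point, so $G>0$ there. The set

$$W:=\Big\{a\in B_r:G(a)<\min_{|b|=r}G(b)\Big\}$$

is an open neighborhood of $0$ which forward trajectories cannot leave. Let $\mathcal A$ consist of $0$ and all points whose forward trajectory meets $W$. Then $\mathcal A$ is open, and $G>0$ along the whole forward trajectory of each point of $\mathcal A\setminus\{0\}$.

Let $a\in B_\rho\setminus\{0\}$ be a limit of points of $\mathcal A$. By continuous dependence on initial data, $G\ge0$ along the forward trajectory of $a$. We have $G(a)<cR/8$, whereas passing from radius $R/2$ to radius $3R/4$ lowers $G$ by at least $cR/8$. So the trajectory stays in $B_{3R/4}$. If it avoided $W$, it would stay in a compact subset of $B_R\setminus\{0\}$. It would then exist for all positive times and $G$ would tend to $-\infty$ along it, which is impossible. Hence $a\in\mathcal A$.

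Thus $\mathcal A\cap B_\rho$ is nonempty, open and closed in $B_\rho$, and so $B_\rho\subseteq\mathcal A$. $\square$

## 4 Strong convexity and radial pairs

**Definition 4.1.** Let $\lambda\in\mathbb R$. A proper function $f$ is *$\lambda$-convex* if

$$f(\gamma(t))\le tf(x)+(1-t)f(y)-\tfrac\lambda2t(1-t)\,d(x,y)^2\tag{4.1}$$

for all distinct $x,y\in\operatorname{dom}f$ and $t\in(0,1)$, where $\gamma(t):=\exp_y(t\exp_y^{-1}x)$. It is *strictly $\lambda$-convex* if these inequalities are strict.

Strong convexity with constant $\alpha$ in [3] is $2\alpha$-convexity. We first record the standard implication.

**Lemma 4.2.** *Let $f$ be $\lambda$-convex, $x\ne y$, $\zeta\in\partial_Pf(x)$ and $\eta\in\partial_Pf(y)$. Then $q(\zeta,\eta)\ge\lambda$, with strict inequality if $f$ is strictly $\lambda$-convex. If $f$ is locally Lipschitz, the same holds for $\partial_cf$.*

*Proof.* Let $\eta$ be a proximal subgradient, or the gradient, of $f$ at $y$. Letting $t\downarrow0$ in (4.1) gives

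$$f(z)\ge f(y)+\langle\eta,\exp_y^{-1}z\rangle+\tfrac\lambda2d(y,z)^2\qquad(z\in M).$$

For locally Lipschitz $f$, this passes to $\partial_cf$ by limits and convex combinations. Apply it to $\eta$ and to $\zeta$ with $z=m(x,y)$, and add:

$$2f(z)\ge f(x)+f(y)+\big(\tfrac\lambda4-\tfrac12q(\zeta,\eta)\big)d(x,y)^2.$$

Comparison with (4.1) at $t=1/2$ proves both assertions. $\square$

**Theorem 4.3.** *Let $f:M\to(-\infty,+\infty]$ be proper and lower semicontinuous, and let $\lambda\in\mathbb R$. The following are equivalent.*

*(a) $f$ is $\lambda$-convex.*

*(b) Inequality (1.1) holds for all $x\neq y$, $\zeta\in\partial_Pf(x)$ and $\eta\in\partial_Pf(y)$.*

*(c) $\partial_Pf$ has no $\mu$-pair with $\mu<\lambda$.*

*If $f$ is locally Lipschitz, $\partial_cf$ may replace $\partial_Pf$. Moreover, if $f$ has bounded sublevel sets and $\partial_Pf$ has no $0$-pair, then $f$ is convex.*

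*Proof.* Lemma 4.2 gives (a)$\Rightarrow$(b), and (2.1) gives (b)$\Rightarrow$(c). Under (c), Theorem 3.3 (i) shows that (4.1) always holds for $t=1/2$. By bisection it holds for dyadic $t$, and by lower semicontinuity for all $t$.

The statement on $\partial_cf$ follows from Lemma 4.2 and $\partial_Pf\subseteq\partial_cf$. The last assertion follows from Theorem 3.3 (ii) by the same bisection argument. $\square$

This contains Theorems 4.2 and 4.3 of [3]. In the next theorem a single value of $\mu$ is excluded, only for nearby points, and there is no growth condition.

**Theorem 4.4.** *Let $f:M\to\mathbb R$ be locally Lipschitz and $\lambda\in\mathbb R$. Then $f$ is strictly $\lambda$-convex if and only if both of the following conditions hold.*

*(I) Every point has a neighborhood $O$ such that $\partial_cf$ has no $\lambda$-pair with $x,y\in O$.*

*(S) There is a point $p\in M$ such that, for all sufficiently small $v\in T_pM$,*

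$$f(\exp_pv)+f(\exp_p(-v))\ge2f(p)+\lambda\|v\|^2.$$

*For $\lambda=0$, condition (S) holds whenever $f$ has a local minimum.*

*Proof.* Necessity follows from (4.1), Lemma 4.2 and (2.1).

Assume (I) and (S). Since $M$ is diffeomorphic to $\mathbb R^n$, it has a smooth global orthonormal frame $(e_i)$. For $m\in M$ and $a\in\mathbb R^n$, put $E_m(a):=\exp_m(\sum a_ie_i(m))$ and

$$G_m(a):=f(E_m(a))+f(E_m(-a))-2f(m)-\lambda|a|^2.$$

Then $G_m(0)=0$, and $G_m(a)$ is continuous in $(m,a)$. Up to a constant,

$$G_m=\big(f+f\circ s_m-\lambda d(\cdot,m)^2\big)\circ E_m.$$

So, with $y=E_m(a)$ and $x=E_m(-a)$, the sum and chain rules give

$$\partial_cG_m(a)\subseteq\Big\{(dE_m)_a^*\big(\eta-T\zeta+\lambda\exp_y^{-1}x\big):\zeta\in\partial_cf(x),\ \eta\in\partial_cf(y)\Big\}.\tag{4.2}$$

Let $\Sigma$ be the set of points $m$ for which $0$ is a local minimizer of $G_m$. By (S), it is nonempty. We show that it is closed and open.

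Fix $m_0\in M$. By (I) and the invertibility of $dE_m$, there are a compact neighborhood $U$ of $m_0$ and $R>0$ such that no vector on the right side of (4.2) vanishes for $m\in U$ and $0<|a|\le R$. The quadruples $(m,a,\zeta,\eta)$ in (4.2) with $m\in U$ and $R/2\le|a|\le R$ form a compact set. Hence the corresponding vectors have norm at least some $c>0$. The functions $G_m$, $m\in U$, also have a common Lipschitz constant on $B_R$. Lemma 3.4 therefore gives one radius $\rho\in(0,R)$ such that

$$G_m(a)>0\qquad\text{for all }m\in\Sigma\cap U\text{ and }0<|a|<\rho.\tag{4.3}$$

If $m_0$ is a limit of points of $\Sigma$, then (4.3) gives $G_{m_0}\ge0$ on $B_\rho$. So $\Sigma$ is closed.

If $m_0\in\Sigma$, then (4.3) and continuity give $G_m>0$ on the sphere $|a|=\rho/2$ for all $m\in U$ near $m_0$. The minimum of $G_m$ over $\bar B_{\rho/2}$ is then attained at an interior point, which is critical. By (4.2), this point is $0$. So $\Sigma$ is open.

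Since $M$ is connected, $\Sigma=M$. By (4.3), the origin is a strict local minimizer of every $G_m$. For $x\ne y$, let $\varphi(t)$ be the left side of (4.1) minus its right side. Then $\varphi(0)=\varphi(1)=0$. For $t\in(0,1)$ and small $h>0$,

$$\varphi(t+h)+\varphi(t-h)-2\varphi(t)=G_{\gamma(t)}(a)>0,$$

where $a$ is the coordinate vector of $h\gamma'(t)$. Thus $\varphi$ has no interior maximum, and $\varphi<0$ on $(0,1)$. $\square$

**Remark 4.5.** No value $\mu<\lambda$ can be omitted from Theorem 4.3 (c), as $\mu|x|^2/2$ on $\mathbb R^n$ shows. Condition (S) cannot be omitted from Theorem 4.4, as $x_1^2-x_2^2$ shows for $\lambda=0$. Nor can $\partial_Pf$ replace $\partial_cf$ in (I): the nonconvex function $x^2-|x|$ on $\mathbb R$ has a minimum and a locally injective proximal subdifferential.

We now express the tests by parallel translation alone.

**Corollary 4.6.** *Let $f:M\to\mathbb R$ be locally Lipschitz and $\lambda\in\mathbb R$. Let $\omega:(0,1]\to[0,\infty)$ satisfy $\omega(r)/r^3\to\infty$ as $r\downarrow0$. If $M$ is symmetric, $\omega=0$ is also allowed. Below, $0<d(x,y)\le1$, $\zeta\in\partial_cf(x)$ and $\eta\in\partial_cf(y)$.*

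*(i) $f$ is $\lambda$-convex if and only if (1.1) holds whenever $\|(P\zeta-\eta)^\perp\|\le\omega(d(x,y))$.*

*(ii) If (S) holds and $\|P\zeta-\eta-\lambda\exp_y^{-1}x\|>\omega(d(x,y))$ for all such $x,y,\zeta,\eta$, then $f$ is strictly $\lambda$-convex.*

*Proof.* The generalized gradient is bounded on compact sets. By (2.1) and Lemma 2.2, a $\mu$-pair whose base points lie in a given compact set and are sufficiently close satisfies

$$\|P\zeta-\eta-\mu\exp_y^{-1}x\|=\|(P\zeta-\eta)^\perp\|\le\omega(d(x,y)).\tag{4.4}$$

Hence the hypothesis of (ii) implies (I), and Theorem 4.4 applies.

In (i), necessity is Lemma 4.2. If $f$ is not $\lambda$-convex, then the continuous function $f(c(\tau))-\lambda\tau^2/2$ is nonconvex for some unit speed segment $c$. So (3.1) holds on arbitrarily short subsegments of $c$. Theorem 3.3 (i) then gives a $\mu$-pair with $\mu<\lambda$ which satisfies (4.4) and violates (1.1). $\square$

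We finish with an example showing that the condition on $\omega$ cannot be relaxed to admit $\omega(r)=Cr^3$.

**Theorem 4.7.** *There is a five dimensional Hadamard manifold with the following property. For every $\lambda\in\mathbb R$ and $C>0$ there is a smooth function $f$ which has bounded sublevel sets, satisfies (S), and is not $\lambda$-convex, although for all $x\ne y$ its gradients $\zeta$ at $x$ and $\eta$ at $y$ satisfy*

$$q(\zeta,\eta)>\lambda+C\qquad\text{or}\qquad\|(P\zeta-\eta)^\perp\|>C\,d(x,y)^3.$$

*In particular, both parts of Corollary 4.6 fail for $\omega(r)=Cr^3$, and Theorems 4.3 and 4.4 fail if $P$ replaces $T$.*

*Proof.* **Step 1: the metric.** Near the origin $o$ of $\mathbb R^5$, with coordinates $X=(s,t,z,x_1,x_2)$, put

$$g:=g_S+e^{2v}\theta^2+e^{2u}(dx_1^2+dx_2^2),$$

where

$$g_S:=\cosh^2t\,ds^2+dt^2,\qquad\theta:=dz+\kappa x_1\,dx_2,\qquad v:=t+s^2+t^2,$$

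$$u:=u_0+t|X|^2,\qquad u_0:=s+z+2s^2-st+\tfrac12t^2+2z^2.$$

We use a consequence of the curvature formula for warped products [4, Section 7]. A warped product with flat fiber has negative sectional curvature over each point where the base has negative sectional curvature and the warping function has nonzero gradient and positive definite Hessian.

Since $g_S$ is hyperbolic and $\operatorname{Hess}v=2I$ at the origin, the metric $g_S+e^{2v}dz^2$ is negatively curved there. In this metric, the Hessian of $u_0$ at the origin is

$$\begin{pmatrix}4&-1&0\\-1&1&-1\\0&-1&4\end{pmatrix},$$

which is positive definite. Hence so is the Hessian of $e^{u_0}$. The term $t|X|^2$ does not affect the curvature at $o$. Thus $g$ is negatively curved at $o$ for $\kappa=0$, and also for a small $\kappa>0$, which we fix.

To extend $g$, write it in normal coordinates $\xi$ at $o$, and let $g_H$ be the hyperbolic metric on $\mathbb R^5$ in normal coordinates. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\rho>0$, put

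$$\chi:=\chi_0(\log|\xi|/\log\rho),\qquad\hat g:=g_H+\chi\,(g-g_H).$$

The tensor $g-g_H$ and its first derivatives vanish at $0$, and $|\xi||D\chi|+|\xi|^2|D^2\chi|=O(1/|\log\rho|)$. So on $|\xi|\le\rho$ the curvature tensor of $\hat g$ differs from $\chi R_g(0)+(1-\chi)R_{g_H}(0)$ by a term tending uniformly to zero with $\rho$. Outside this ball, $\hat g=g_H$. For small $\rho$, therefore, $M:=(\mathbb R^5,\hat g)$ is a Hadamard manifold whose metric equals $g$ near $o$.

**Step 2: the functions.** Near $o$, let $\mathcal E$ be the plane field spanned by

$$X_1:=\partial_{x_1},\qquad X_2:=\partial_{x_2}-\kappa x_1\partial_z.$$

Its orthogonal complement is spanned by $\partial_s,\partial_t,\partial_z$. If $h=h(s,t)$, the flow of $\operatorname{grad}h$ preserves $\theta$, $dx_1$ and $dx_2$. The Hessian of $h$ is half the Lie derivative of $g$ along $\operatorname{grad}h$, so

$$\operatorname{Hess}h=\operatorname{Hess}_{g_S}h+\langle\operatorname{grad}h,\operatorname{grad}v\rangle e^{2v}\theta^2+\nu_h\,e^{2u}(dx_1^2+dx_2^2),\tag{4.5}$$

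where $\nu_h:=\langle\operatorname{grad}h,\operatorname{grad}u\rangle$. Thus the Hessian operator acts on $\mathcal E$ as multiplication by $\nu_h$.

Take $h_0:=t+\frac12s^2-st+t^2$. Direct expansion gives

$$\nu_{h_0}=6s^2-8st+6t^2+z^2+x_1^2+x_2^2+O(|X|^3).$$

At $o$, the Hessian of $h_0$ on $\mathcal E^\perp$ is

$$A_0:=\begin{pmatrix}1&-1&0\\-1&2&0\\0&0&1\end{pmatrix}.$$

Hence $\operatorname{Hess}h_0$ has kernel $\mathcal E$ at $o$, and it is positive definite on $\bar B(o,2r_0)\setminus\{o\}$ for some $r_0>0$.

Let $\chi_1$ be a smooth cutoff equal to $1$ on this ball, with compact support in the coordinate domain. Let $\Psi$ be smooth, convex and nondecreasing, with $\Psi=0$ on $[0,r_0^2]$ and $\Psi'\ge1$ on $[4r_0^2,\infty)$. For $0\le\sigma\le1$, put

$$f_\sigma:=\chi_1\cdot(h_0-\sigma s)+N\,\Psi(d(\cdot,o)^2).$$

Fix $N$ so large that $\operatorname{Hess}f_\sigma\ge I$ outside $B(o,2r_0)$ for all these $\sigma$. Each $f_\sigma$ has bounded sublevel sets, and $\operatorname{Hess}f_0$ is positive definite on $M\setminus\{o\}$. By (4.5), $\operatorname{Hess}f_\sigma$ has the eigenvalue $-\sigma$ at $o$.

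**Step 3: the estimate.** We claim that for some $\sigma\in(0,1)$ the gradients of $f_\sigma$ satisfy

$$q(\zeta,\eta)\le\sigma\quad\Longrightarrow\quad\|(P\zeta-\eta)^\perp\|\ge\sigma\,d(x,y)^3.\tag{4.6}$$

Suppose not. Take a sequence $\sigma\to0$ and, for each term, a pair violating (4.6), joined by a unit speed geodesic $c:[-r,r]\to M$ from $y$ to $x$. We suppress the index. All $O$ terms below are uniform along the sequence.

The number $q(\zeta,\eta)$ is the mean of $\operatorname{Hess}f_\sigma(c',c')$. So the mean of $\operatorname{Hess}f_0(c',c')$ tends to zero. If a segment has a point outside $B(o,\varepsilon)$, at least one third of its length lies outside $B(o,\varepsilon/2)$, where $\operatorname{Hess}f_0$ is uniformly positive definite. Hence the segments shrink to $o$. Along a subsequence, $c'(0)$ converges to a unit vector $a$, and $a\in\mathcal E_o$.

Use a parallel orthonormal frame along $c$, and put $e:=c'$. Let $\Pi(\tau)$ be the orthogonal projection onto $\mathcal E^\perp$ at $c(\tau)$, and let $A(\tau):=\operatorname{Hess}f_\sigma-\nu_{f_\sigma}I$ at that point. By (4.5), $A=\Pi A\Pi$, and the restriction of $A(0)$ to $\mathcal E^\perp$ tends to $A_0$. Put

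$$\Delta:=\int_{-r}^rA(\tau)e\,d\tau=2rA(0)e+O(r^3).$$

The vector $P\zeta-\eta$ differs from $\Delta$ by a multiple of $e$. Since (4.6) fails,

$$|\langle\Delta,w\rangle|\le8\sigma r^3|w|\qquad\text{for every }w\perp e.\tag{4.7}$$

First let $k:=\Pi(0)e$, so that $k\to0$. The vector $w:=k-|k|^2e$ is orthogonal to $e$, and $|w|\le|k|$. Thus (4.7) gives

$$2r(1-|k|^2)\langle A(0)k,k\rangle=O(r^3|k|).$$

As $A_0$ is positive definite, $k=O(r^2)$.

Next let $w$ be a unit vector in $\mathcal E_{c(0)}$ orthogonal to $e$. Along a subsequence $w\to b$, where $(a,b)$ is an orthonormal basis of $\mathcal E_o$. We have

$$\Pi(\tau)e=\tau\Pi'(0)e+O(r^2),\qquad\Pi(\tau)w=\tau\Pi'(0)w+O(r^2),$$

and therefore

$$\langle\Delta,w\rangle=\tfrac23r^3\big\langle A(0)\Pi'(0)e,\Pi'(0)w\big\rangle+O(r^4).$$

Extend $a$ and $b$ as constant linear combinations of $X_1$ and $X_2$. Differentiating $\Pi a=\Pi b=0$ gives $(\nabla_a\Pi)a=-\Pi\nabla_aa$ and $(\nabla_a\Pi)b=-\Pi\nabla_ab$. Dividing (4.7) by $r^3$ and passing to the limit, we obtain

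$$\langle A_0\Pi\nabla_aa,\ \Pi\nabla_ab\rangle=0\quad\text{at }o.\tag{4.8}$$

Each $Y\in\{\partial_s,\partial_t,\partial_z\}$ commutes with $a,b$ and is orthogonal to them. Also $\langle a,a\rangle=e^{2u}$, $\langle a,b\rangle=0$ and $[a,b]=\pm\kappa\partial_z$. The Koszul formula gives

$$2\langle\nabla_aa,Y\rangle=-Y(e^{2u}),\qquad2\langle\nabla_ab,Y\rangle=\langle[a,b],Y\rangle.$$

So at $o$ we have $\Pi\nabla_aa=-(\partial_s+\partial_z)$ and $\Pi\nabla_ab=\pm\frac\kappa2\partial_z$. The left side of (4.8) is then $\mp\kappa/2\ne0$. This contradiction proves (4.6).

**Step 4: scaling.** Fix $\sigma$ as in (4.6), choose $\Lambda$ with $\Lambda\sigma>|\lambda|+C$, and put $f:=\Lambda f_\sigma$. The stated alternative follows from (4.6). At $o$, the Hessian of $f$ has the eigenvalue $-\Lambda\sigma<\lambda$, so $f$ is not $\lambda$-convex. Far from $o$, its Hessian is at least $\Lambda I$ with $\Lambda>\lambda$, so (S) holds. $\square$

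We do not know whether $P$ can replace $T$ in dimensions two, three and four.
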